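# Stochastic Expectation Maximization in high dimension without mixing of the sampler. Application to deformable templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deformable template models are fitted by stochastic EM algorithms which make one Markov chain step per iteration. The existing guarantees rest on the mixing of this chain, whereas the mixing time of a hidden field of dimension $N$ can be exponential in a power of $N$. We prove that mixing is unnecessary when the interactions are spatially local. With a suitable tuning of the Anisotropic Metropolis Adjusted Langevin Algorithm, the stochastic EM algorithm reaches an approximate critical point of the likelihood in $O(\sqrt N)$ iterations, for every fixed accuracy. We assume neither log-concavity of the posterior, nor weak dependence, nor a warm start, and the number of parameters may grow like $N$. The main step shows that in $O(\sqrt N)$ moves the sampler comes close to a law with density at most $e^{\eta N}$ with respect to the posterior, even if its target is modified adaptively. An example shows that the same sampler can need $e^{c\sqrt N}$ moves to mix. The result covers the joint estimation of the template, the noise level and a spatially local deformation metric.

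## 1 Introduction

The deformable template model describes each image of a population as a noisy random deformation of one template. Its statistical formulation is due to Allassonnière, Amit and Trouvé [1]. The deformations are hidden, and the parameters are usually estimated by the Stochastic Approximation EM (SAEM) algorithm [11] coupled with a Markov chain [18, 3].

Allassonnière and Kuhn [2] asked for an estimation procedure which remains both convergent and affordable when the dimension $N$ of the hidden variable is large. They introduced the Anisotropic Metropolis Adjusted Langevin Algorithm (AMALA) and made one step of it per SAEM iteration. Their experiments go up to several hundred dimensions. Their theorems, however, concern a fixed $N$ and do not say how the number of iterations depends on it.

Non-asymptotic bounds have since been obtained in [17, 15]. Their constants involve the solution of the Poisson equation of the sampler, hence its relaxation time. For particle algorithms, the guarantees of [19, 7] require strong log-concavity or an inequality of logarithmic Sobolev type. Such tools are ill suited to image matching. Each region of an image may admit several plausible matches, and neighbouring regions interact. The posterior then resembles a spin system at low temperature, whose relaxation time can be exponential in the side length of the domain.

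We show here that the estimation succeeds without mixing. For spatially local models we prove three results.

- After $O(\sqrt N)$ steps, the AMALA avoids with high probability any given set of posterior mass $e^{-2\eta N}$. This remains true when the target changes slowly according to the past of the chain (Theorem 1).
- The AMALA-SAEM reaches an approximate fixed point of EM, and thereby an approximate critical point of the likelihood, in $O(\sqrt N)$ iterations (Theorem 2, Proposition 1). This includes the template model (Theorem 3).
- In the same class the mixing time can exceed $e^{c\sqrt N}$. The constant in Theorem 1 must be exponential in a power of $1/\eta$ (Proposition 2).

Guarantees for chains which do not mix have been developed through the Fisher information [5] and through locally stationary distributions [20]. These notions allow the chain to stay in a mode of exponentially small weight, so they do not by themselves control the likelihood. We exclude such modes by a finite-volume quantitative form of Holley's free energy method [16]. We combine it with the hypercontractivity argument of Gross and of Davies and Simon [14, 9]. The variance $N^{-1/2}$ is the one identified in [8] for the transient phase of the Langevin algorithm. The main new steps are the transfer of these estimates to a Metropolis chain with an adaptive target, and an analysis of SAEM which uses no Poisson equation.

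Section 2 presents the template model and Section 3 the algorithms. The results are stated in Section 4 and applied in Section 5. Section 6 discusses their limits, and Section 7 contains the proofs.

## 2 Description of the Bayesian Mixed Effect (BME) template model

We observe $n$ images $y_1,\dots,y_n$ at pixel locations $v_u\in\mathbb R^d$, $u\in\Lambda$. Templates and deformations are built from kernels and control points:
$$I_\alpha(v)=\sum_{j=1}^{k_p}K_p(v,r_{p,j})\alpha^j,\qquad m_z(v)=\sum_{j=1}^{k_g}K_g(v,r_{g,j})z^j,$$
with $\alpha^j\in\mathbb R$ and $z^j\in\mathbb R^d$. The model of [1, 2] is
$$z_i\sim\mathcal N(0,\Gamma_g),\qquad y_i(u)=I_\alpha\big(v_u-m_{z_i}(v_u)\big)+\sigma\epsilon_i(u),$$
where the $z_i$ and the standard Gaussian variables $\epsilon_i(u)$ are independent. The unknowns are $\alpha$, $\sigma$ and $\Gamma_g$. The hidden variable has dimension $N=ndk_g$.

The unit of length is the spacing of the control points. The dimension grows with the size of the image, while the kernel widths stay of order one.

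## 3 Maximum likelihood estimation

### 3.1 Incomplete data setting

Fix the data $y$. Let $f(y,z;\theta)$, for $z\in\mathbb R^N$ and $\theta\in\Theta$, be the complete likelihood, multiplied by the prior density of $\theta$ if there is one. Set
$$\lambda(z,\theta)=\frac1N\log f(y,z;\theta),\qquad l(\theta)=\frac1N\log\int f(y,z;\theta)\,dz .$$
The posterior density is $\pi_\theta=e^{N(\lambda(\cdot,\theta)-l(\theta))}$. For a probability measure $\nu$ we write $\lambda(\nu,\theta)=\int\lambda(z,\theta)\,\nu(dz)$.

Following the variational view of EM [22], we measure stationarity by
$$\mathrm{Gap}(\theta)=\inf_\nu\Big\{\frac1N\mathrm{KL}(\nu\|\pi_\theta)+\sup_{\theta'\in\Theta}\lambda(\nu,\theta')-\lambda(\nu,\theta)\Big\},\tag{1}$$
where $\nu$ ranges over laws with a finite second moment. This is the error in the E-step plus the error in the M-step. Both errors are nonnegative, and the gap vanishes at the fixed points of EM. Proposition 1 relates it to the derivative of $l$.

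### 3.2 Description of the sampling method

For a target $\pi_U\propto e^{-U}$, let $D=-b\nabla U/\max(b,|\nabla U|)$. From a point $x$, the AMALA [2] draws a candidate
$$x'\sim\mathcal N\big(x+\delta D(x),\ \delta(\varepsilon\,\mathrm{Id}+D(x)D(x)^T)\big),$$
whose density we denote by $q_U(x,x')$. It accepts the candidate if an independent uniform variable $\Upsilon$ on $[0,1]$ is at most
$$\rho_U(x,x')=e^{U(x)-U(x')}q_U(x',x)/q_U(x,x').$$
We write $\Pi_U$ for the transition kernel and $a_U=q_U\min(1,\rho_U)$ for the density of accepted moves.

Throughout the paper the tuning is
$$\delta=1/N,\qquad \varepsilon=\sqrt N,\qquad b\ge N.\tag{2}$$
In contrast with [2], $\varepsilon$ is large. With $h=N^{-1/2}$, the candidate can be written
$$x'=x+hsD(x)+\sqrt h\,Z,\qquad s\sim\mathcal N(h,1),\quad Z\sim\mathcal N(0,\mathrm{Id}),\tag{3}$$
with $s$ and $Z$ independent. The anisotropic term thus provides a gradient step of random length. The value $s=1/2$ is the Langevin step.

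### 3.3 Description of the stochastic estimation algorithm

**Algorithm 1.** Choose $z_0$ and $\gamma\in(0,1)$. Set $Q_0=\lambda(z_0,\cdot)$ and $\theta_0=\operatorname{argmax}_\Theta Q_0$. For $k\ge1$:

1. *Simulation.* Draw $z_k$ by one AMALA step from $z_{k-1}$ with target $\pi_{\theta_{k-1}}$.
2. *Stochastic approximation.* Set $Q_k=(1-\gamma)Q_{k-1}+\gamma\lambda(z_k,\cdot)$.
3. *Maximization.* Set $\theta_k=\operatorname{argmax}_\Theta Q_k$.

In an exponential family, step 2 is the usual update of the sufficient statistics. This is the algorithm of [2] with a constant step size and with a compact parameter set in place of the reprojections.

## 4 Theoretical properties

### 4.1 Equilibration of the AMALA on the exponential scale

Attach to each coordinate $i\le N$ a site $r_i\in\mathbb R^d$, with at most $L$ coordinates in any unit cube, where $L\ge2$. We call a smooth function $U$ on $\mathbb R^N$ *local* if the following conditions hold for every $i$.

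- **(B1)** $U(x)=\frac12x^TAx+W(x)$, with $L^{-1}\mathrm{Id}\le A\le L\,\mathrm{Id}$ and $\|\partial_iW\|_\infty\le L$.
- **(B2)** $\sum_j(1+|r_i-r_j|)\|\partial_{ij}U\|_\infty\le L$.
- **(B3)** $\sum_{j,k}\|\partial_{ijk}U\|_\infty+\sum_{j,k,m}\|\partial_{ijkm}U\|_\infty\le L$.

The constant $L$ is arbitrary, so the interactions may be strong and $U$ may be far from convex.

Let $\mathbb B_R=\{|x|\le R\sqrt N\}$. We fix $R\ge R_0$, where $R_0$ depends only on $L$ and is chosen in Section 7. The letters $C,c$ denote positive constants depending only on $d$, $R$ and the constants in the assumptions. Given $\eta\in(0,1)$, a number is called *moderate* if it depends only on these quantities and on $\eta$, and lies between $\exp(-C\eta^{-d})$ and $\exp(C\eta^{-d})$.

An *adaptive chain* is a process such that, given the past, $X_{k+1}$ has law $\Pi_{U_k}(X_k,\cdot)$. Here $U_k$ is a local potential which may depend measurably on the whole past.

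**Theorem 1.** *For every $\eta\in(0,1)$ there are moderate numbers $T$, $\omega\le\eta$ and $N_0$ with the following property. Let $N\ge N_0$, let $K=\lceil T\sqrt N\rceil$ and let $U$ be local. Consider an adaptive chain started at any point of $\mathbb B_R$ and such that*
$$|U_k-U|\le\omega^2N\quad\text{on }\mathbb B_{R+2},\qquad 0\le k<K.$$
*Then there is a probability measure $\nu$ on $\mathbb B_{R+1}$ such that*
$$\|\mathrm{Law}(X_K)-\nu\|_{TV}\le N^{-1/3},\qquad \nu\le e^{\eta N}\pi_U .$$

The chain may give wrong weights to the modes, and may miss some entirely. It cannot stay in a mode of weight $e^{-2\eta N}$. This is enough for estimation.

### 4.2 Convergence of the sequence generated by the AMALA-SAEM algorithm

We make the following assumptions on the model. The dimension of $\theta$ is not restricted.

- **(M1)** $\Theta$ is a compact convex subset of a Euclidean space with norm $\|\cdot\|$, and $-N\lambda(\cdot,\theta)$ is local for each $\theta\in\Theta$.
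- **(M2)** For each $z$, the function $\lambda(z,\cdot)+\|\cdot\|^2/(2L)$ is concave.
- **(M3)** For every radius $r$ there is $L_r\ge1$ such that, for $z\in\mathbb B_r$,
$$|\lambda(z,\theta)|\le L_r,\qquad|\lambda(z,\theta)-\lambda(z,\theta')|\le L_r\|\theta-\theta'\|^{1/L_r}.$$
- **(M4)** For every $r$ and $\zeta\in(0,1)$ there are measurable maps $S,\phi$ into a Euclidean space, with norms at most $L_r\zeta^{-L_r}$, such that $|\lambda(z,\theta)-\langle S(z),\phi(\theta)\rangle|\le\zeta$ on $\mathbb B_r\times\Theta$.

Assumption (M2) concerns the M-step only: $l$ need not be concave. Assumption (M4) says that the model is close to an exponential family with bounded normalized statistics.

**Theorem 2.** *Assume (M1)–(M4). For every $\eta\in(0,1)$ there are moderate numbers $\gamma_0$ and $N_0$ such that, for all $N\ge N_0$, $z_0\in\mathbb B_R$, $0<\gamma\le\gamma_0N^{-1/2}$ and $k\ge1$, Algorithm 1 satisfies*
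$$\frac1k\sum_{i=1}^k\mathbb E\,\mathrm{Gap}(\theta_i)\le\eta+C\Big(\frac1{\gamma k}+\frac k{N^{10}}\Big).$$
*In particular, with $\gamma=\gamma_0N^{-1/2}$, a number of iterations at most $\exp(C\eta^{-d})\sqrt N$ brings this average below $3\eta$.*

To pass from the gap to the likelihood, we add a smoothness condition.

- **(M5)** There is a norm $\|\cdot\|_*$ for which $\Theta$ has diameter at most $L$. The model is defined on the open $1/L$-neighbourhood of $\Theta$ for this norm. There, $l$ is $C^1$, $\lambda(z,\cdot)$ is $C^2$, and $|\partial_\theta^2\lambda(z,\theta)[w,w]|\le L(1+|z|^2/N)\|w\|_*^2$.

**Proposition 1.** *Assume (M1) and (M5). If $\mathrm{Gap}(\theta)<\eta<L^{-2}$, there is $\tilde\theta$ such that*
$$\|\tilde\theta-\theta\|_*\le\sqrt\eta,\qquad\max_{\theta'\in\Theta}\partial l(\tilde\theta)[\theta'-\theta]\le C\sqrt\eta .$$

This is an approximate first-order condition for maximizing $l$ on $\Theta$. The derivative is taken at a nearby point, as is customary in nonsmooth optimization [10]. Indeed, a phase transition of the posterior can create a corner in $l$ as $N\to\infty$.

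### 4.3 Slow mixing and dependence on the accuracy

**Proposition 2.** *Let $d=2$. There are absolute constants $L,\ell_0,c$ with the following property. For all integers $\ell\ge\ell_0$ and $M\ge1$ there are a local potential $U$ in dimension $N=2\ell(\ell-1)M$, a set $E$, and an initial law giving mass at least $7/8$ to $\mathbb B_{R_0}$, such that the chain with kernel $\Pi_U$ satisfies*
$$\pi_U(E)\le\min(1/2,e^{-M/8}),\qquad\mathbb P(X_k\in E)\ge3/4\quad\text{for all }k\le c\,e^{c\ell}\sqrt N .$$

With $M=1$, the mixing time is at least of order $e^{c\sqrt N}$. Now take $M$ large and $\eta=1/(32\ell^2)$. The conclusion of Theorem 1 gives $\mathbb P(X_K\in E)\le1/8+N^{-1/3}+e^{-M/16}<3/4$. It therefore requires $K\ge c\exp(c\eta^{-1/2})\sqrt N$. For the tuning (2), the factor $\sqrt N$ in Theorem 1 is thus optimal, and its constant cannot be polynomial in $1/\eta$.

## 5 Application to the BME template model

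We impose the following conditions on the model of Section 2.

- **(D1)** Each unit cube contains at most $L$ pixels and control points. The ratios between $|\Lambda|$, $k_p$ and $k_g$ are at most $L$. Moreover $n\le L$ and $|y_i(u)|\le L$.
- **(D2)** $K_p$ is smooth. The kernel $K_g(v,r)$ and the $v$-derivatives of $K_p(v,r)$ of orders $0$ to $4$ are bounded in absolute value by $Le^{-|v-r|/L}$.
- **(D3)** $\Gamma_g^{-1}=A_\tau=\sum_a\tau_aA_a$, with at most $L$ fixed symmetric matrices. Their entries are bounded by $Le^{-t/L}$, where $t$ is the distance between the corresponding control points, and $\|A_\tau\|_F^2\ge k_g|\tau|^2/L$ for all $\tau$. The unknown $\tau$ lies in a compact convex set on which $L^{-1}\mathrm{Id}\le A_\tau\le L\,\mathrm{Id}$.
- **(D4)** The other unknowns satisfy $|\alpha^j|\le L$ and $L^{-1}\le\sigma\le L$. The prior factor is the $\mathcal N(\mu_p,\sigma^2\Sigma_p)$ density of $\alpha$, with $\|\mu_p\|_\infty\le L$ and $L^{-1}\mathrm{Id}\le\Sigma_p\le L\,\mathrm{Id}$.

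Gaussian kernels satisfy (D2). The images are arbitrary arrays of bounded grey levels and need not come from the model. Scaling the prior by $\sigma^2$ makes the M-step concave in the coordinates
$$\theta=(\bar\alpha,\varrho,\tau)=(\alpha/\sigma,1/\sigma,\tau).$$

**Theorem 3.** *Under (D1)–(D4), assumptions (M1)–(M5) hold with constants depending only on $d$, $L$ and the radius, and with $\|\cdot\|_*=\|\cdot\|_\infty$.*

*Consequently, for every $\eta>0$ there are $\gamma_0,T,N_0$, depending only on $d,L,\eta$, with the following property. Let $N\ge N_0$, run Algorithm 1 from $z_0=0$ with $\gamma=\gamma_0N^{-1/2}$, and choose $i$ uniformly in $\{1,\dots,\lceil T\sqrt N\rceil\}$. With probability at least $1-\eta$, we have $\mathrm{Gap}(\theta_i)\le\eta$ and there is $\tilde\theta$ such that*
$$\|\tilde\theta-\theta_i\|_\infty\le\eta,\qquad\max_{\theta'\in\Theta}\partial l(\tilde\theta)[\theta'-\theta_i]\le\eta .$$

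## 6 Conclusion

For spatially local models, the number of AMALA-SAEM iterations needed for a fixed accuracy grows at most like $\sqrt N$, whatever the mixing time. Like the convergence theorem of [2], this is a statement about critical points and not about global maxima. The constants are large, so the result identifies a scaling and does not supply a practical stopping rule.

Two questions remain. We do not treat the unrestricted covariance $\Gamma_g$ of [2]. Without locality, barriers of height proportional to $N$ can trap a sampler [6], so another argument or another assumption would be needed. Also, the example of Proposition 2 is a local potential but is not built as a template posterior. It would be useful to know which templates produce slow mixing.

## 7 Appendix

For a local potential, (B1) and (B2) give $\|\nabla^2U\|_{op}\le L$ and
$$|\nabla U(x)|\le L|x|+L\sqrt N,\qquad\langle x,\nabla U(x)\rangle\ge|x|^2/L-L\sqrt N|x|.\tag{4}$$
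Since $|W(x)-W(0)|\le L\sqrt N|x|$, comparison with Gaussian integrals gives
$$\Big|\log\int e^{U(0)-U}\Big|\le CN,\qquad\int e^{|x|^2/(4L)}d\pi_U\le e^{CN},\tag{5}$$
with $C$ depending only on $L$. Hence $\int|x|^2d\pi_U\le CN$, and we take $R_0$ so large that $\pi_U(\mathbb B_{R_0})\ge7/8$. Also $-\log\pi_U\le CN$ on $\mathbb B_{R+2}$. For $N\ge C$, the truncation of the drift is inactive on this ball.

### 7.1 A logarithmic Sobolev inequality with a small defect

Write $\pi=\pi_U$.

**Lemma 1.** *For all $r>0$ and all smooth $F$ compactly supported in the interior of $\mathbb B_{R+2}$,*
$$\mathrm{Ent}_\pi(F^2)\le r\int|\nabla F|^2d\pi+N\beta(r)\int F^2d\pi,$$
*where $\beta(r)=C\log(e/r)$ for $r\le1$ and $\beta(r)=C(\log(er))^{-1/d}$ for $r\ge1$.*

*Proof.* Normalize so that $\nu=F^2\pi$ is a probability measure. The left side is then $\mathrm{KL}(\nu\|\pi)$.

Let $r\le1$. The Euclidean logarithmic Sobolev inequality [4] implies, for $\int g^2=1$ and $a>0$,
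$$\int g^2\log g^2\le a\int|\nabla g|^2+\frac N2\log\frac1a .$$
Take $g=F\sqrt\pi$ and $a=r/2$. We have $\int|\nabla g|^2\le2\int|\nabla F|^2d\pi+CN$, and $-\log\pi\le CN$ on the ball. This proves the claim for $r\le1$, and hence for $r$ below any fixed constant.

For large $r$, partition $\mathbb R^d$ into cubes of integer side $\ell$. This divides the coordinates into blocks $B$ with $|B|\le L\ell^d$. Let $X\sim\nu$ and $X'\sim\pi$ be independent. Let $X^B$ be $X$ with its coordinates in $B$ replaced by those of $X'$. Set
$$\mathcal D=\sum_B\mathbb E\,\mathrm{KL}\big(\nu(\cdot|X_{B^c})\,\|\,\pi(\cdot|X_{B^c})\big).$$
Write $\mathsf H$ for differential entropy. The term of $\mathcal D$ indexed by $B$ equals
$$-\mathsf H(X_B|X_{B^c})+\mathbb EU(X)+\mathbb E\log\int e^{-U(x_B,X_{B^c})}dx_B .$$
By the Gibbs variational principle, the last term is at least $\mathsf H(X'_B)-\mathbb EU(X^B)$. Furthermore,
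$$\sum_B\mathsf H(X_B|X_{B^c})\le\mathsf H(X),\qquad\sum_B\mathsf H(X'_B)\ge\mathsf H(X'),$$
and $\mathrm{KL}(\nu\|\pi)=\mathsf H(X')-\mathsf H(X)+\mathbb E[U(X)-U(X')]$. Therefore
$$\mathcal D\ge\mathrm{KL}(\nu\|\pi)+\mathbb E\Big[U(X')-U(X)-\sum_B\big(U(X^B)-U(X)\big)\Big].$$
Put $w=X'-X$, and let $w_B$ be its restriction to $B$ extended by zero. The bracket equals
$$\int_0^1\sum_B\sum_{i\in B}w_i\big(\partial_iU(X+tw)-\partial_iU(X+tw_B)\big)dt.$$
Its absolute value is at most $\sum\|\partial_{ij}U\|_\infty|w_i||w_j|$, summed over $i,j$ in different blocks. A uniformly shifted partition separates $i$ and $j$ with probability at most $d|r_i-r_j|/\ell$. By (B2) and $\mathbb E|w|^2\le CN$, some shift thus gives
$$\mathrm{KL}(\nu\|\pi)\le\mathcal D+CN/\ell.\tag{6}$$

It remains to bound $\mathcal D$. With $x_{B^c}$ fixed, $W$ is $L\sqrt{|B|}$-Lipschitz in $x_B$. Hence $\varphi(x_B)=|x_B|^2/(4L)+W$ satisfies
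$$\varphi(x')\ge\varphi(x)+\langle x,x'-x\rangle/(2L)-L^3|B|.$$
So $\varphi$ is within $L^3|B|$ of its convex envelope. The conditional potential is therefore the sum of a $1/(2L)$-strongly convex function and a function of oscillation at most $L^3|B|$. By the Bakry–Émery criterion and the Holley–Stroock perturbation lemma [4], the conditional law satisfies $\mathrm{Ent}(F^2)\le4Le^{L^3|B|}\int|\nabla_BF|^2$. Integrating and summing gives $\mathcal D\le e^{C\ell^d}\int|\nabla F|^2d\pi$. Insert this in (6), with the largest $\ell$ such that $e^{C\ell^d}\le r$. ∎

Let $(P_t)$ be the semigroup of $dY=-\nabla U(Y)dt+\sqrt2\,dB$, killed on leaving the interior of $\mathbb B_{R+2}$. It is sub-Markov and symmetric with respect to $\pi$. Gross's theorem [14; 9, Chapter 2] turns Lemma 1 into
$$\|P_t\|_{L^p(\pi)\to L^{p'}(\pi)}\le e^{N\beta(r)(1/p-1/p')}\quad\text{if }p>1\text{ and }\frac{p'-1}{p-1}=e^{4t/r}.$$
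Write $P=P_{h/2}$, and $P(x,x')$ for its Lebesgue density. For an integer $m$, put $p_i=1+i/m$. Passing from $p_i$ to $p_{i+1}$ corresponds to $r=2h/\log(1+1/i)\ge2hi$. Since $\beta$ is nonincreasing, for $2hm\ge e$ we get
$$\sum_{i=1}^{m-1}\log\|P\|_{p_i\to p_{i+1}}\le\frac N{2hm}\int_0^{2hm}\beta(r)\,dr\le\frac{CN}{(\log(2hm))^{1/d}}.\tag{7}$$

### 7.2 One step of the sampler

In this subsection $N\ge C$ and $x\in\mathbb B_{R+1}$. The step is driven by a local potential $V$. A second local potential $U$ satisfies $|V-U|\le\omega^2N$ on $\mathbb B_{R+2}$, where $N^{-1/10}\le\omega\le1/2$. Set
$$\Delta=x'-x=-hs\nabla V(x)+\sqrt h\,Z,\qquad G=\frac{|\nabla V(x)|^2}N,\qquad J=\frac{\operatorname{tr}\nabla^2V(x)}N .$$
Then $G\le C$ and $|J|\le L$. We also have
$$|\nabla(V-U)(x)|\le C\omega\sqrt N,\qquad|\operatorname{tr}\nabla^2(V-U)(x)|\le C\omega N.\tag{8}$$
For the first bound, expand $V-U$ over a distance $\omega\sqrt N$ along its gradient. For the second, expand it at $x+\sqrt\omega\,\xi$ and average over $\xi\in\{-1,1\}^N$. The odd terms vanish, and (B3) bounds the remainder by $C\omega^2N$.

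We write $O_s(1)$ for a random variable whose $L^p$ norm given $s$ is at most $C_p(1+s^4)$, for every finite $p$.

**Lemma 2.** *Let $F$ be $U$ or $V$, and put $g=\nabla F(x)$, $g'=\nabla F(x')$ and $H=\nabla^2F(x)$. Then*
$$F(x')-F(x)=\tfrac12\langle g+g',\Delta\rangle+O_s(1),$$
$$\langle g'-g,\Delta\rangle=h\operatorname{tr}H+O_s(1),\qquad h|g'|^2=h|g|^2+O_s(1).$$

*Proof.* The mean $a=-hs\nabla V(x)$ of $\Delta$ satisfies $|a|\le C|s|$. As $h^2N=1$, both $\sum_i\Delta_i^4$ and $h|\Delta|^2$ are $O_s(1)$. By (B3) and Hölder's inequality, at every point,
$$|\nabla^4F[\Delta^{\otimes4}]|\le L\sum_i\Delta_i^4,\qquad|\nabla^3F[\Delta,\Delta,\cdot]|^2\le L^2\sum_i\Delta_i^4 .$$
By Taylor's formula, the first two claims reduce to showing that $\Delta^TH\Delta-h\operatorname{tr}H$ and $\nabla^3F(x)[\Delta^{\otimes3}]$ are $O_s(1)$. These are Gaussian polynomials of bounded degree, so it suffices to bound their means and variances.

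The first has mean $a^THa$ and variance $4h|Ha|^2+2h^2\|H\|_F^2\le C(1+s^2)$. The second has mean $\nabla^3F[a^{\otimes3}]+3h\sum_{i,j}a_i\partial_{ijj}F$, of size at most $L|a|^3+3L|a|$. Its variance is at most $9hL^2\,\mathbb E\sum_i\Delta_i^4$ by the Gaussian Poincaré inequality.

For the last claim, write $g'-g=H\Delta+e$ with $|e|^2\le L^2\sum_i\Delta_i^4$. Then
$$h(|g'|^2-|g|^2)=2h\langle Hg,a+\sqrt hZ\rangle+2h\langle g,e\rangle+h|g'-g|^2.$$
Each term is $O_s(1)$, because $h|g|\le C$ and $|g'-g|\le L|\Delta|$. ∎

For either potential, define
$$u=h-\langle g,\Delta\rangle,\quad u'=h+\langle g',\Delta\rangle,\quad v=1+h|g|^2,\quad v'=1+h|g'|^2.$$
Integrating out $s$ in (3) gives, when $x'\in\mathbb B_{R+2}$,
$$\log q_F(x,x')=E_0+\frac{u^2}{2v}-\frac{\log v}2,\qquad\log q_F(x',x)=E_0+\frac{u'^2}{2v'}-\frac{\log v'}2,\tag{9}$$
where $E_0$ depends only on $N$ and $|\Delta|$. We shall use
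$$\frac{u^2}{2v}=tu-\frac{t^2v}2+\frac{(u-tv)^2}{2v}\ \ge\ tu-\frac{t^2v}2\qquad(t\in\mathbb R),\tag{10}$$
and the same inequality for $u',v'$. For $F=V$ we have $u-sv=h-s-\sqrt h\langle g,Z\rangle$, so that
$$\frac{u^2}{2v}=su-\frac{s^2v}2+O_s(1).\tag{11}$$

Call the step *regular* if the following hold:

- $|s|\le\log N$, $|Z|\le2\sqrt N$ and $\Upsilon\ge N^{-10}$;
- the scalar products of $Z$ with $x$, $\nabla U(x)$ and $\nabla V(x)$ have size at most $N^{0.51}$;
- all the $O_s(1)$ terms in Lemma 2 and in (11) have size at most $N^{1/4}$.

By Gaussian tail bounds and Markov's inequality, a step is irregular with probability at most $CN^{-10}$. On a regular step, $x'\in\mathbb B_{R+2}$.

**Lemma 3.** *On a regular step:*

*(a) the candidate is accepted if $(J-G)(J-2sG)\ge N^{-1/5}$, and rejected if $(J-G)(J-2sG)\le-N^{-1/5}$;*

*(b) if it is accepted, then $a_V(x,x')\le\exp\big(C(1+s^4)\omega\sqrt N\big)\,a_U(x,x')$.*

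*Proof.* Lemma 2 gives
$$u\simeq\sqrt N\,sG,\quad u'\simeq\sqrt N(J-sG),\quad v,v'\simeq\sqrt N\,G,\quad F(x')-F(x)\simeq\sqrt N(J/2-sG).\tag{12}$$
For $F=V$ the errors are at most $CN^{0.26}$. For $F=U$ they are at most $C(1+|s|)\omega\sqrt N$, by (8).

Take $F=V$. By (11), $u^2/(2v)=\sqrt Ns^2G/2+O(N^{0.27})$. Substituting in (9) and multiplying by $v'$, we obtain
$$v'\log\rho_V=\frac N2\big[(J-sG)^2-G(J-2sG+s^2G)\big]+O(N^{0.77}).$$
The bracket equals $(J-G)(J-2sG)$. Since $v'\le C\sqrt N$ and $\Upsilon\ge N^{-10}$, this proves (a).

For (b), put $E_1=E_0+\sqrt Ns^2G/2$ and $\mathsf e=C(1+s^4)\omega\sqrt N$. By (9)–(12),
$$\log q_V(x,x')\le E_1+\mathsf e,\qquad\log q_U(x,x')\ge E_1-\mathsf e .$$
For $t\in\{s,1-s\}$, the same formulas give
$$U(x)-U(x')+\log q_U(x',x)\ge E_1+\sqrt N\,\Phi(t)-\mathsf e,$$
where $\Phi(t)=sG-J/2+tJ-(s+t)^2G/2$. Now
$$\Phi(s)=(s-\tfrac12)(J-2sG),\qquad\Phi(1-s)=(\tfrac12-s)(J-G).$$
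If the move is accepted, (a) shows that the product of these two numbers is at most $(s-\frac12)^2N^{-1/5}$. The larger one is therefore at least $-|s-\frac12|N^{-1/10}$. Since $a_U(x,x')$ is the minimum of $q_U(x,x')$ and $e^{U(x)-U(x')}q_U(x',x)$, we get $\log a_U\ge E_1-2\mathsf e$. Finally $a_V\le q_V$. ∎

**Lemma 4.** *For $\omega\le\kappa\le1/2$,*
$$\int\min\big(a_V(x,x'),\,e^{C\kappa^2\sqrt N}P(x,x')\big)\,dx'\ge c\kappa .$$

*Proof.* Let $s\in[0,1]$ and $x'\in\mathbb B_{R+2}$. Use (11) for the forward density and (10) with $t=1-s$ for the backward density. With Lemma 2 and $|\log(v'/v)|\le|v'-v|$, this gives
$$\log\rho_V\ge(\tfrac12-s)(u+u'-v)+O_s(1)=(\tfrac12-s)\sqrt N(J-G)+O_s(1).$$
The main term is nonnegative on an interval $I$ of length $\kappa$ with endpoint $1/2$.

Fix $s\in I$. The candidate is the endpoint of the path $Y_t=x-2st\nabla V(x)+\sqrt2B_t$, $0\le t\le h/2$. By Girsanov's theorem and (8), the relative entropy of this path with respect to the unkilled Langevin diffusion of $U$ is
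$$\mathcal K=\frac14\,\mathbb E\int_0^{h/2}|\nabla U(Y_t)-2s\nabla V(x)|^2dt\le ChN(\kappa^2+\omega^2+h)\le C\kappa^2\sqrt N .$$
The positive part of the log-likelihood ratio has mean at most $\mathcal K+1$. Hence, for a suitable constant $C_1$, the following hold together with probability at least $1/2$: the path stays in the interior of $\mathbb B_{R+2}$, its log-likelihood ratio is at most $6(\mathcal K+1)$, and $\rho_V\ge e^{-C_1}$.

Let $\mu_s$ be the law of the endpoint restricted to this event. Since $\kappa^2\sqrt N\ge1$, we have $\mu_s\le e^{C\kappa^2\sqrt N}P(x,\cdot)$. The measure $e^{-C_1}\int_I\mu_s\,\mathcal N(h,1)(ds)$ satisfies the same bound. It is also dominated by $a_V(x,\cdot)$, and its mass is at least $c\kappa$. ∎

**Lemma 5.** *An adaptive chain started in $\mathbb B_R$ leaves $\mathbb B_{R+1}$ within $k$ steps with probability at most $CkN^{-10}$.*

*Proof.* We may assume $N\ge C$, and we take $U=V$ at each step. By (4), we can choose $R_0$ so that $G\ge2L$ and $\langle x,\nabla V(x)\rangle\ge40N$ outside $\mathbb B_{R_0}$.

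Let $x\in\mathbb B_{R+1}\setminus\mathbb B_R$. By Lemma 3(a), a regular step is accepted if $s\ge1/2$ and rejected if $s\le-1/2$. With $\varphi$ the standard Gaussian density, it follows that
$$\mathbb E[s;\text{ regular and accepted}]\ge2\varphi(1/2)-\varphi(0)-o(1)\ge1/4 .$$
On a regular step from any point of $\mathbb B_{R+1}$, the quantity $|x'|^2-|x|^2$ is within $10\sqrt N$ of $-2hs\langle x,\nabla V(x)\rangle$. Let $\xi$ be the increment of $|X|^2$, set to zero on irregular steps. Then $|\xi|\le C\sqrt N\log N$, and in the shell $\mathbb E\xi\le-\sqrt N$. Thus $\mathbb Ee^{\xi N^{-3/4}}\le1$ there.

An excursion from $\mathbb B_R$ made of regular steps must gain at least $N$ in $|X|^2$ after its first step in order to leave $\mathbb B_{R+1}$. By the maximal inequality for supermartingales, this has probability at most $e^{-N^{1/4}}$. Sum over the starting times and add the probability of an irregular step. ∎

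### 7.3 Proof of Theorem 1

**Choice of the constants.** Let $m=\lceil t_0\sqrt N\rceil$, with $t_0\ge2$ moderate and so large that (7) is at most $\eta N/20$. Let $\chi=C\kappa^2\sqrt N$ be the exponent in Lemma 4. Choose in turn moderate numbers $\kappa\le1/2$, $T\ge1$ and $\omega\le\min(\kappa,\eta)$ such that
$$m\chi\le\eta N/20,\qquad c\kappa K\ge2m,\qquad10C\omega\sqrt N\,K\le\eta N/20 .$$
Here $c$ is the constant of Lemma 4 and the last $C$ is that of Lemma 3(b). All the remaining requirements on $N$ hold beyond a moderate $N_0$.

**Labelling the steps.** Using additional randomness, mark an accepted move from $X_k$ to $X_{k+1}$ with probability
$$\min\big(1,\ e^\chi P(X_k,X_{k+1})/a_{U_k}(X_k,X_{k+1})\big).$$
By Lemma 4, each step from $\mathbb B_{R+1}$ is marked with conditional probability at least $c\kappa$. Give the label $\mathsf D$ to the first $m$ marked steps, $\mathsf A$ to the other accepted steps, and $\mathsf R$ to the rejections. For a step labelled $\mathsf A$, set $c_k=\log^+(a_{U_k}/a_U)(X_k,X_{k+1})$. Otherwise set $c_k=0$.

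Let $\mathcal G$ be the event that, up to time $K$, the chain stays in $\mathbb B_{R+1}$, all steps are regular, at least $m$ steps are marked, and $\sum_k(1+s_k^4)\le10K$. Lemma 5 and the inequalities of Chernoff and Chebyshev give
$$\mathbb P(\mathcal G^c)\le CKN^{-10}+e^{-m/4}+C/K\le\tfrac12N^{-1/3}.$$
On $\mathcal G$ we have $\sum_kc_k\le\eta N/20$, by Lemma 3(b).

**A fixed sequence of labels.** Fix a word of length $K$ containing $m$ letters $\mathsf D$. Let $\mathcal W_j$ be the event that the first $j$ labels agree with this word and that $X_0,\dots,X_j\in\mathbb B_{R+1}$. Define
$$\mu_j(E)=\mathbb E\big[e^{-c_0-\dots-c_{j-1}};\ \mathcal W_j,\ X_j\in E\big].$$
Conditioning on the past gives
$$\mu_{j+1}\le\mu_j,\qquad\mu_{j+1}\le\mu_ja_U,\qquad\mu_{j+1}\le e^\chi\mu_jP,$$
for the letters $\mathsf R$, $\mathsf A$ and $\mathsf D$ respectively. These bounds no longer involve the adaptive potentials. The kernels $a_U$ and $P$ are symmetric with respect to $\pi=\pi_U$, so they act on densities as they do on functions. Being also sub-Markov, $a_U$ contracts every $L^p(\pi)$.

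Just after the first letter $\mathsf D$, the measure $\mu_j$ has mass at most one, is carried by $\mathbb B_{R+1}$, and has Lebesgue density at most $h^{-N/2}$. Its density with respect to $\pi$ is thus at most $e^{CN\log N}$. By interpolation with $L^1$, its $L^{p_1}$ norm is at most $e^{CN(\log N)/m}\le e^{C\sqrt N\log N}$.

Each later letter $\mathsf D$ raises the exponent from $p_i$ to $p_{i+1}$. Since $p_m=2$, (7) gives
$$\|d\mu_K/d\pi\|_{L^2(\pi)}\le\exp\big(C\sqrt N\log N+m\chi+\eta N/20\big).$$

**Summation.** There are at most $3^K$ words. The measure $\mu=\mathbb P(\mathcal G,\,X_K\in\cdot)$ therefore satisfies
$$\|d\mu/d\pi\|_{L^2(\pi)}\le3^K\exp\big(C\sqrt N\log N+3\eta N/20\big)\le e^{\eta N/4}.$$
The set where $d\mu/d\pi>e^{3\eta N/4}$ has $\mu$-mass at most $e^{-\eta N/4}$. Remove this set and normalize to obtain $\nu$. ∎

### 7.4 Proof of Theorem 2

By (5) and (M3), $|l|\le C$. Taking $\nu=\pi_\theta(\cdot|\mathbb B_R)$ in (1) shows that $\mathrm{Gap}\le C$. It suffices to prove the bound with $C\eta$ in place of $\eta$. Let $K$ and $\omega$ be given by Theorem 1 for the radius $R+1$. We require $\gamma K\le1$, so the claim is trivial if $k<K$.

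In step 2 of the algorithm, replace $z_j$ by its projection $\hat z_j$ on $\mathbb B_{R+2}$. By Lemma 5, all of $z_0,\dots,z_k$ lie in $\mathbb B_{R+1}$ except with probability at most $p=CkN^{-10}$. In that case the two algorithms coincide, so we may study the modified one.

**The target moves slowly.** We have $\sup_\Theta|Q_i-Q_j|\le C\gamma|i-j|$. By (M2),
$$\|\theta_i-\theta_j\|^2/(2L)\le Q_i(\theta_i)-Q_i(\theta_j)\le2\sup_\Theta|Q_i-Q_j|.$$
By (M3), a sufficiently small moderate $\gamma_0$ ensures that
$$|\lambda(z,\theta_i)-\lambda(z,\theta_j)|\le\omega^2\qquad(z\in\mathbb B_{R+3},\ |i-j|\le K).\tag{13}$$

Let $(\mathcal F_j)$ be the filtration of the algorithm. For $K\le j\le k$, let $q_j$ be the law of $\hat z_j$ given $\mathcal F_{j-K}$. If $z_{j-K}\in\mathbb B_{R+1}$, apply Theorem 1 conditionally on $\mathcal F_{j-K}$ and call the resulting measure $\nu_j$. Otherwise set $\nu_j=\pi_{\theta_{j-K}}(\cdot|\mathbb B_{R+2})$. In both cases $\nu_j$ is carried by $\mathbb B_{R+2}$. For $N\ge\eta^{-3}$ we have
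$$\nu_j\le e^{\eta N}\pi_{\theta_{j-K}},\qquad\mathbb E\|q_j-\nu_j\|_{TV}\le\eta+p.\tag{14}$$

**The M-step.** For $K\le j\le i\le k$, put $w_{ij}=\gamma(1-\gamma)^{i-j}$ and $b_i=(1-\gamma)^{i-K+1}$. Then $b_i+\sum_jw_{ij}=1$ and
$$Q_i=b_iQ_{K-1}+\sum_jw_{ij}\lambda(\hat z_j,\cdot).$$
We test (1) with the measure $\bar\nu_i=b_i\nu_K+\sum_jw_{ij}\nu_j$. Let
$$e_i=\sup_\Theta|Q_i-\lambda(\bar\nu_i,\cdot)|.$$
Since $\theta_i$ maximizes $Q_i$, the M-step error of the pair $(\bar\nu_i,\theta_i)$ is at most $2e_i$.

Apply (M4) with $\zeta=\eta$, and set $\xi_j=S(\hat z_j)-\int S\,dq_j$. The vectors $\xi_j$ and $\xi_{j'}$ are orthogonal in $L^2$ when $|j-j'|\ge K$. Hence
$$\mathbb E\Big|\sum_jw_{ij}\xi_j\Big|^2\le8K\gamma\sup|S|^2.$$
Decrease $\gamma_0$, keeping it moderate, until $\sqrt{8K\gamma}\,\sup|S|\sup|\phi|\le\eta$. Together with (14), this gives
$$\mathbb Ee_i\le C(b_i+\eta+p).\tag{15}$$

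**The E-step.** Set $a_j=\lambda(\nu_j,\theta_{j-K})-l(\theta_{j-K})$, so that $|a_j|\le C$. By (14),
$$\frac1N\mathrm{KL}(\nu_j\|\pi_{\theta_i})\le\eta+a_j-\lambda(\nu_j,\theta_i)+l(\theta_i).$$
Convexity of the relative entropy now yields
$$\mathrm{Gap}(\theta_i)\le\eta+3e_i+Cb_i+\sum_jw_{ij}a_j+l(\theta_i)-Q_i(\theta_i).\tag{16}$$

**Summation.** Sum (16) over $K\le i\le k$. We have $\sum_ib_i\le1/\gamma$. Since $\sum_iw_{ij}=1-(1-\gamma)^{k-j+1}$, we also have $\sum_{i,j}w_{ij}a_j\le\sum_ja_j+C/\gamma$. The terms $l(\theta_i)$ and $l(\theta_{j-K})$ cancel, apart from at most $2K$ of them. By (14) and then (13),
$$\mathbb E\lambda(\nu_j,\theta_{j-K})\le\mathbb E\lambda(\hat z_j,\theta_{j-1})+C(\eta+p).$$
Using (15) and $K\le1/\gamma$, we arrive at
$$\sum_{i=1}^k\mathbb E\,\mathrm{Gap}(\theta_i)\le Ck(\eta+p)+\frac C\gamma+\mathbb E\sum_{j=K}^k\big(\lambda(\hat z_j,\theta_{j-1})-Q_j(\theta_j)\big).$$
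The last sum telescopes, as in stochastic majorization-minimization [21]. Indeed, $Q_j(\theta_j)\ge Q_j(\theta_{j-1})$ means that
$$\lambda(\hat z_j,\theta_{j-1})-Q_j(\theta_j)\le\frac{1-\gamma}\gamma\big(Q_j(\theta_j)-Q_{j-1}(\theta_{j-1})\big).$$
The sum is therefore at most $C/\gamma$. Divide by $k$. ∎

### 7.5 Proof of Proposition 1

Choose $\nu$ for which the expression in (1) is less than $\eta$. The entropy inequality and (5) give $\int|z|^2d\nu\le CN$. By (M5), the second derivative of $\lambda(\nu,\cdot)$ is then bounded by $C$ for the norm $\|\cdot\|_*$.

The function
$$F(\theta')=\frac1N\mathrm{KL}(\nu\|\pi_{\theta'})=l(\theta')-\lambda(\nu,\theta')+\text{const}$$
is nonnegative, and $F(\theta)<\eta$. As in Ekeland's principle, minimize $F+\sqrt\eta\,\|\cdot-\theta\|_*$ on the closed ball of radius $\sqrt\eta$ around $\theta$. The minimizer $\tilde\theta$ is interior, so $\partial F(\tilde\theta)$ has dual norm at most $\sqrt\eta$.

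Let $w=\theta'-\theta$ with $\theta'\in\Theta$. Then
$$\eta\ge\lambda(\nu,\theta+\sqrt\eta\,w)-\lambda(\nu,\theta)\ge\sqrt\eta\;\partial_\theta\lambda(\nu,\theta)[w]-C\eta .$$
Hence $\partial_\theta\lambda(\nu,\tilde\theta)[w]\le C\sqrt\eta$. Adding $\partial F(\tilde\theta)[w]$ gives the result. ∎

### 7.6 Proof of Proposition 2

Take $M$ disjoint $\ell\times\ell$ boxes of $\mathbb Z^2$, with one variable $x_e$ for each edge inside a box. For a large absolute constant $a\ge3$, set
$$U(x)=\frac12|x|^2-\sum_v\log\cosh\Big(a\sum_{e\ni v}x_e\Big).$$
This potential is local. Expanding each hyperbolic cosine shows that, under $\pi_U$, we can write $x_{\{u,v\}}=a(\sigma_u+\sigma_v)+Z_{\{u,v\}}$. Here the $Z_e$ are independent standard Gaussian variables. In each box, $\sigma$ is an Ising configuration with free boundary conditions at inverse temperature $a^2$.

We use a classical estimate [12]: for Bernoulli percolation of density close enough to one, a box contains a cluster with at least $3/4$ of its sites, except with probability $e^{-c\ell}$. The random-cluster representation of $\sigma$ dominates such a percolation when $a$ is large, and $\sigma$ is constant on its clusters [13]. Hence $|\sum_v\sigma_v|\ge\ell^2/2$ in a given box $B$, except with probability $e^{-c\ell}$. Writing $\bar x_B$ for the average of the $x_e$ in $B$, we deduce
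$$\pi_U(|\bar x_B|\le1)\le Ce^{-c\ell}.$$

Consider the stationary chain and the function $F(x)=\max(-1,\min(1,2\bar x_B))$. The proposed increment of $\bar x_B$ is $\bar\Delta=hs\bar D_B+\sqrt h\,\bar Z_B$, where $|\bar D_B|\le|\bar x_B|+2a$ has Gaussian tails. Thus $\|\bar\Delta\|_4\le C\sqrt h$ and $\mathbb P(|\bar\Delta|\ge1/2)\le Ce^{-c/h}\le Ce^{-c\ell}$. The value of $F$ changes only if $|\bar x_B|\le1$ or $|\bar\Delta|\ge1/2$. By the Cauchy–Schwarz inequality,
$$\mathbb E(F(X_1)-F(X_0))^2\le Che^{-c\ell}.$$
Reversibility and the inequality $1-t^k\le k(1-t)$ on $[-1,1]$ give $\mathbb E(F(X_k)-F(X_0))^2\le Ckhe^{-c\ell}$. So the signs of $\bar x_B$ at times $0$ and $k$ differ with probability at most $C(1+kh)e^{-c\ell}$. After adjusting $c$ and $\ell_0$, this is at most $1/16$ in the stated range.

Changing the sign of all the variables of one box is an orthogonal map which preserves $U$. It therefore commutes with $\Pi_U$. Hence the same bound holds when the initial law is $\pi_U$ conditioned on all the $\bar x_B$ being positive. This law gives the same mass as $\pi_U$ to $\mathbb B_{R_0}$.

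Let $E$ be the set where at least $3/4$ of the $\bar x_B$ are positive. Markov's inequality gives $\mathbb P(X_k\in E)\ge3/4$. Under $\pi_U$ the signs are independent and uniform, so symmetry and Hoeffding's inequality give the bound on $\pi_U(E)$. ∎

### 7.7 Proof of Theorem 3

Use the norm $\|\theta\|^2=|\bar\alpha|^2/k_p+\varrho^2+|\tau|^2$. The set $\Theta$ is compact and convex, and its coordinates are bounded by $C$. With $x_{iu}=v_u-m_{z_i}(v_u)$, and omitting an additive constant,
$$\begin{aligned}N\lambda={}&-\frac12\sum_{i,u}\big(\varrho y_i(u)-I_{\bar\alpha}(x_{iu})\big)^2-\frac12\sum_iz_i^TA_\tau z_i\\&-\frac12(\bar\alpha-\varrho\mu_p)^T\Sigma_p^{-1}(\bar\alpha-\varrho\mu_p)+(n|\Lambda|+k_p)\log\varrho+\frac n2\log\det A_\tau .\end{aligned}\tag{17}$$

**(M1).** By (D1) and (D2), $I_{\bar\alpha}$ and its first four derivatives are bounded by $C\|\bar\alpha\|_\infty$. Take for $W$ the data term in $-N\lambda$. Consider a derivative of $W$ of order $1\le q\le4$, in coordinates attached to control points $j_1,\dots,j_q$. It is bounded by $C\sum_u\prod_{t\le q}e^{-|v_u-r_{g,j_t}|/L}$. Summing these bounds and using (D3) gives (B1)–(B3).

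**(M2).** The first line of (17) is concave in $\theta$. In a direction $(a,r,t)$, the second derivative of the second line is at most
$$-c\big(|a-r\mu_p|^2+k_pr^2+\|A_t\|_F^2\big)\le-c'N\|(a,r,t)\|^2.$$

**(M3).** Let $z\in\mathbb B_r$, and let the constants depend on $r$. Clearly $|\lambda|\le C$. The Schur test gives $\sum_{i,u}|m_{z_i}(v_u)|^2\le CN$. For $M\ge1$, at most $CN/M^2$ pairs $(i,u)$ thus have a displacement larger than $M$. Deleting them from (17) defines $\lambda^M$, with $|\lambda-\lambda^M|\le C/M^2$.

Each unit cube contains at most $CM^d$ of the remaining points $x_{iu}$. Summing over these points gives $\sum|I_a(x_{iu})|\le CM^d\sum_j|a^j|$, so $\lambda^M$ is $CM^d$-Lipschitz in $\theta$. Optimizing in $M$ gives Hölder continuity with exponent $2/(d+2)$.

**(M4).** Choose $M$ with $C/M^2=\zeta$ and expand the square in $\lambda^M$. The statistics
$$S_j=\sum y_i(u)K_p(x_{iu},r_{p,j}),\qquad S_{jk}=\sum K_p(x_{iu},r_{p,j})K_p(x_{iu},r_{p,k}),$$
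summed over the remaining pairs, satisfy $|S_j|\le CM^d$ and $|S_{jk}|\le CM^dt_{jk}^2$, where $t_{jk}=e^{-|r_{p,j}-r_{p,k}|/(4L)}$. Their contribution to $\lambda^M$ is the scalar product of
$$N^{-1/2}\big(S_j,\ S_{jk}/t_{jk}\big)\qquad\text{and}\qquad N^{-1/2}\big(\varrho\bar\alpha^j,\ -t_{jk}\bar\alpha^j\bar\alpha^k/2\big).$$
These vectors have norms at most $CM^d$ and $C$. The other terms form a bounded number of products of a bounded function of $z$ and a bounded function of $\theta$.

**(M5).** On a neighbourhood of $\Theta$ of fixed size for $\|\cdot\|_\infty$, both $\varrho$ and $A_\tau$ stay bounded below. The bound on the second derivative follows from (17) and $|I_a|\le C\|a\|_\infty$. The function $l$ is $C^1$ by dominated convergence.

Finally, assume without loss of generality that $\eta<1$. Theorem 2 makes $\mathbb E\,\mathrm{Gap}(\theta_i)$ smaller than $c\eta^3$ after $O(\sqrt N)$ iterations. By Markov's inequality, $\mathrm{Gap}(\theta_i)<c\eta^2$ with probability at least $1-\eta$. Proposition 1 concludes the proof. ∎
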